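\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\robs}{\rho_{\mathrm{obs}}}
\newcommand{\rlin}{\rho_{\mathrm{lin}}}
\newcommand{\rctl}{\rho_{\mathrm{ctl}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{On removing unobserved effect modification from the\\ standard errors of finely stratified experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a finely stratified experiment, the standard variance estimators count differences between block-specific treatment effects as noise. Existing refinements remove the part of this bias that observed covariates explain. We determine how much of the remainder can be removed by any estimator that is conservative in expectation, when the units of each block are sampled from an arbitrary block-specific distribution. The answer changes abruptly between blocks of two and blocks of three. With one treated unit and at least two controls, the smallest attainable bias equals the effect heterogeneity that would remain if the entire control distribution of every block were an observed covariate. This holds whenever the control distributions lie in some family with identifiable mixtures. The family need not be known, and the estimator is conservative in finite samples whether or not such a family exists. Inference can thus be asymptotically exact, with no covariates, when the effect is an arbitrary function of an unobserved baseline level. If identifiability is replaced by bounded likelihood ratios, an instrumental variables regression among the controls has optimal bias in triplets up to a constant factor. Pairs with common support reach the same level of bias only in two degenerate cases. Our bounds also give the shortest honest confidence intervals for the conditional average treatment effect, and a separation between pairs and triplets persists when validity is required under randomization alone.
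\end{abstract}

\section{Introduction}
\subsection{The analytical limitation that covariates leave behind}

A finely stratified experiment has exactly one treated unit or exactly one control in each block. Examples include paired designs and the mixtures of pairs and triplets produced by threshold blocking \citep{hig16}. Small blocks make good use of what the experimenter knows about the units, but the variance of a treatment arm cannot be estimated from the single unit that a block assigns to it. The usual remedy compares the estimated effects of different blocks, and so mistakes real differences in effects for noise \citep{ima08}. Adding controls to each block leaves this bias unchanged \citep{pas21}. \citet{kla97} and \citet{imb11} regarded such analytical limitations as a reason to prefer larger strata.

\citet{fog18} showed that the limitation can be mitigated by regressing the block-level differences on covariates. His variance estimators are conservative whether or not the regression is correct, and their bias is essentially the effect heterogeneity that the regression leaves unexplained. Comparisons between blocks with nearby covariates serve the same purpose nonparametrically \citep{aba08,bai22}, and \citet{bai26} give a general class of such estimators with finite sample guarantees. All of these methods need the effect modifiers to be recorded. Yet blocks are often families, litters, villages or schools, chosen because their members share much that is not recorded. As Fogarty notes in his discussion, the case for larger strata returns when the regression explains little.

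We ask whether the same gains are available for effect modifiers that are never observed, with the same protection against misspecification, and exactly how far those gains extend.

\subsection{An insight from errors-in-variables regression}

Suppose a block supplies a treated response $T$ and two control responses $U_1,U_2$, independent given the block. For any function $f$,
\begin{equation}\label{eq:insight}
\E\big[\{T-f(U_1)\}\{T-f(U_2)\}\big]=\var(T)+\{\E T-\E f(U_1)\}^2 .
\end{equation}
The product is therefore conservative for the variance of the lone treated unit. Its bias is the squared residual from predicting $\E T$ by $\E f(U_1)$, a feature of the block that we do not observe. The noise in the two controls cancels, so this feature acts as a covariate measured without error. With a single control it does not cancel.

Our main results show that (\ref{eq:insight}) captures essentially all that a triplet can do, and that a pair has no substitute for it. Under an identifiability condition, two controls remove every part of the effect heterogeneity that the block's unobserved control distribution explains, and no number of controls can remove more (Theorem \ref{thm:three}). When likelihood ratios are bounded, no conservative estimator for triplets improves on the bias from (\ref{eq:insight}) by more than a constant factor, even if identifiability fails (Theorem \ref{thm:converse}). Pairs with common support fall strictly short, except in two degenerate cases (Theorem \ref{thm:pairs}). These statements concern all conservative estimators, and through Theorem \ref{thm:ci} they extend to all honest confidence intervals.

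Several ingredients are borrowed. Using one replicate as an instrument for another is classical \citep{ful87}, and \citet{bib24} use cross-products of residuals like (\ref{eq:insight}) as a loss function for nonparametric regression with many weak instruments. Dependence of effects on a latent baseline is familiar in meta-analysis \citep{mci96}. Our identifiability condition is that of \citet{tei61}, and plays the role that completeness plays in \citet{new03}. \citet{aro14} obtain sharp variance bounds by optimizing over couplings of the potential outcomes. We optimize instead over decompositions of the observed law into blocks, a nonparametric relative of the greatest lower bound to test reliability \citep{jac77}. The use of dual feasible functions to retain validity under misspecification follows \citet{ji23}. To our knowledge, the irreducible bias under unobserved effect modification, and its dependence on block size, have not previously been determined.

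\section{The conditional average treatment effect}
\subsection{Notation for a finely stratified experiment}

There are $B$ independent blocks of $k+1$ units. In each, one unit chosen uniformly at random is treated and $k\geq1$ are controls. Blocks with a single control are handled by exchanging the labels. Unit $j$ of block $i$ has potential outcomes $(r_{1ij},r_{0ij})$, and $\cF$ denotes all potential outcomes and covariates. Block $i$ has an observed covariate $x_i$ in a compact set $\cX\subset\R^K$. Taking $\cX$ to be a single point covers the case of no covariates.

\begin{condition}[Stratified sampling]\label{c:iid}
The pairs $(r_{1ij},r_{0ij})$, $j=1,\dots,k+1$, are independent draws from a distribution specific to block $i$, whose marginals $\mu_i$ and $\nu_i$ have finite variances.
\end{condition}

Nothing relates the distributions of different blocks. This is the stratified sampling framework of \citet{imb11} and \citet{pas21}. It is also the conditional model of \citet{fog18} with homogeneous blocks, as in his simulations. We assume it through \S\ref{sec:main} and relax it in \S\ref{sec:design}.

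We observe $O_i=(x_i,T_i,U_{i1},\dots,U_{ik})$, where $T_i$ is the treated response and the $U_{ij}$ are the control responses. Let $\bar U_i$ be the mean of the controls and, for $k\ge2$, let $s_i^2$ be their sample variance. We call $\theta=(x,\mu,\nu)$ the \emph{type} of a block. A block of type $\theta$ yields an observation whose law $P_\theta$ has covariate $x$ and responses drawn from $\mu\otimes\nu^{\otimes k}$. Write $m_1$ and $m_0$ for the means of $\mu$ and $\nu$, and set
\[
\delta(\theta)=m_1-m_0,\qquad v(\theta)=\var(\mu)+\var(\nu)/k,\qquad \nu f=\int f(x,u)\,d\nu(u).
\]

\subsection{The estimand and the estimator}

The conditional average treatment effect is $\bar\Delta^{(C)}=B^{-1}\sum_i\delta(\theta_i)$. The sample average treatment effect $\bar\Delta$ is the mean of $r_{1ij}-r_{0ij}$ over all units. Both are estimated by $\hat\Delta=B^{-1}\sum_i\hat\tau_i$, where $\hat\tau_i=T_i-\bar U_i$. Given the types, $\hat\Delta$ has variance $B^{-2}\sum_iv(\theta_i)$. A statistic $S^2\geq0$ is \emph{conservative} if
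\begin{equation}\label{eq:cons}
\E(S^2\mid\theta_1,\dots,\theta_B)\geq B^{-2}\sum_{i=1}^Bv(\theta_i)\qquad\text{for all }\theta_1,\dots,\theta_B .
\end{equation}
To compare conservative estimators we let the types follow a distribution. Inference remains conditional on the types.

\begin{condition}[A population of blocks]\label{c:pop}
The types are independent draws from a distribution $G$, and the responses have finite fourth moments under $P=P_G=\int P_\theta\,dG(\theta)$.
\end{condition}

Let $V=V(G)=\E v(\theta)$, which is the value an unbiased estimator would give for $B\,\E S^2$. Three measures of unexplained heterogeneity will appear:
\[
\robs=\E\,\var(\delta\mid x),\qquad
\rlin=\inf_f\E(m_1-\nu f)^2,\qquad
\rctl=\E\,\var(\delta\mid x,\nu).
\]
The first conditions on the observed covariates. The last conditions also on the unobserved control distribution. The infimum is over bounded measurable $f$. By Jensen's inequality it is unchanged if we allow any $f$ with $\E f(x,U_1)^2<\infty$. Since $\nu f$ is a function of $(x,\nu)$, and since $f(x,u)=u+\E(\delta\mid x)$ is allowed, $\rctl\leq\rlin\leq\robs$.

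\section{A benchmark for variance estimators}
\subsection{Estimators based on block-level differences}

The estimators of \citet{ima08}, \citet{fog18} and \citet{bai26} use the responses only through the $\hat\tau_i$. This restriction has a definite cost.

\begin{proposition}\label{prop:old}
Under Condition \ref{c:pop}, a conservative estimator that depends only on $(x_i,\hat\tau_i)$, $i=1,\dots,B$, satisfies $B\,\E S^2\geq V+\robs$.
\end{proposition}
\begin{proof}
Consider blocks in which $\nu$ is the point mass at zero and $\mu$ is the conditional law of $\hat\tau$ given $x$ under $P$. The law of $(x,\hat\tau)$ is unchanged, and the mean of $v$ becomes $\E\,\var(\hat\tau\mid x)=V+\robs$. Now average (\ref{eq:cons}) over these types.
\end{proof}

Thus no better use of the covariates can bring the bias of such estimators below $\robs$.

\subsection{The smallest bias and the shortest intervals}

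For general estimators, define
\[
V^*(P)=\sup\{V(G'):P_{G'}=P\},\qquad \rho_k=V^*(P_G)-V(G).
\]
The subscript records the number of controls. Call $h$ a \emph{conservative kernel} if $\E_\theta h(O)\geq v(\theta)$ for every $\theta$. Averaging over $G'$ shows that any such $h$ which is $P$-integrable satisfies
\begin{equation}\label{eq:weak}
V^*(P)\leq\int h\,dP .
\end{equation}

One fixed list of kernels suffices for every $P$. Let $g_1,g_2,\dots$ be dense, in the supremum norm, in the space $C_0$ of continuous functions on $\cX\times\R^{k+1}$ that vanish at infinity. Put
\[
q(O)=2T^2+\frac2k\sum_{j=1}^kU_j^2,\qquad c(g)=\sup_\theta\{v(\theta)-\E_\theta(q-g)\},\qquad h_\ell=q-g_\ell+c(g_\ell).
\]
Lemma \ref{lem:dual} in the appendix shows that $c(g)$ is finite, so each $h_\ell$ is a conservative kernel. We report the smallest of the resulting estimates after a penalty of the kind used in model selection \citep{bar99}. With $\gamma_\ell=\|g_\ell\|_\infty^2/2+\log\{\ell(\ell+1)\}$, let
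\[
S_*^2=\frac1B\left[\inf_\ell\left\{\frac1B\sum_{i=1}^Bh_\ell(O_i)+\frac{\gamma_\ell}{\sqrt B}\right\}\right]_+ .
\]

\begin{theorem}\label{thm:bench}
The estimator $S^2_*$ is conservative for every $B$. Under Condition \ref{c:pop}, every conservative estimator satisfies $B\,\E S^2\geq V+\rho_k$ for every $B$, while $BS_*^2\to V+\rho_k$ in $L^1$.
\end{theorem}

The same quantity governs confidence intervals of any form. Call a sequence of confidence sets for $\bar\Delta^{(C)}$ \emph{honest} if, for each $D<\infty$, its coverage is at least $1-\alpha-o(1)$ uniformly over types with
\begin{equation}\label{eq:class}
B^{-1}\sum_i\E_{\theta_i}(T^4+U_1^4)\leq D,\qquad B^{-1}\sum_iv(\theta_i)\geq1/D .
\end{equation}
Let $z$ be the $1-\alpha/2$ standard normal quantile and let $|\cdot|$ denote length. Let $\mathcal G_B(H)$ contain those $G'$ for which $|dP_{G'}/dP-1|\leq H/\sqrt B$.

\begin{theorem}\label{thm:ci}
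The interval $\hat\Delta\pm zS_*$ is honest, and it covers $\bar\Delta$ with the same guarantee. Under Condition \ref{c:pop}, every honest sequence $\mathcal I_B$ satisfies
\[
\sup_{H<\infty}\ \liminf_{B\to\infty}\ \sup_{G'\in\mathcal G_B(H)}\sqrt B\,\E_{G'}|\mathcal I_B|\ \geq\ 2z\sqrt{V+\rho_k},
\]
and $\hat\Delta\pm zS_*$ attains equality.
\end{theorem}

The proofs of all theorems are in the appendix. In view of these two results, $\rho_k$ is the part of the analytical limitation that belongs to the design rather than to a method of analysis. We now evaluate it.

\section{Exploiting unobserved effect modification}\label{sec:main}
\subsection{A recipe with two or more controls}

For $k\geq2$ and a function $f$, define
\[
h_f(O)=\frac1{k(k-1)}\sum_{j\neq j'}\{T-f(x,U_j)\}\{T-f(x,U_{j'})\}+\frac{s^2}k .
\]
By (\ref{eq:insight}),
\begin{equation}\label{eq:hf}
\E_\theta h_f=v(\theta)+(m_1-\nu f)^2 .
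\end{equation}
If $f(x,u)=u+a(x)$, then $h_f=\{\hat\tau-a(x)\}^2$, the squared residual underlying Fogarty's estimators. Other choices let the effect vary with the baseline.

To fit $f$, choose a vector of features $\phi(x,u)$ whose norm is at most a multiple of $1+|u|$, for instance $(1,x^T,u)^T$. Write $\phi_{ij}=\phi(x_i,U_{ij})$ and
\[
A_i=\frac1{k(k-1)}\sum_{j\neq j'}\phi_{ij}\phi_{ij'}^T,\qquad a_i=\frac{T_i}k\sum_j\phi_{ij},\qquad
\hat\beta_{(i)}=\Big(\sum_{i'\neq i}A_{i'}\Big)^{-1}\sum_{i'\neq i}a_{i'} .
\]
Set $\hat\beta_{(i)}=0$ if the inverse does not exist or the norm of the result exceeds $B$. This is a leave-one-out regression of the treated response on one control, with another control as the instrument. With $f_i=\hat\beta_{(i)}^T\phi$, let
\[
S^2(\phi)=B^{-2}\Big[\sum_{i=1}^Bh_{f_i}(O_i)\Big]_+ .
\]

\begin{proposition}\label{prop:iv}
For $k\geq2$, $S^2(\phi)$ is conservative for every $B$. Under Condition \ref{c:pop}, if $\E\{(\nu\phi)(\nu\phi)^T\}$ is nonsingular, then
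\[
BS^2(\phi)\overset p\to V+\min_\beta\E(m_1-\beta^T\nu\phi)^2 .
\]
\end{proposition}
\begin{proof}
Given the types, $f_i$ has bounded coefficients and is independent of $O_i$. Hence (\ref{eq:hf}) applies conditionally on the other blocks, which gives the first claim.

Under Condition \ref{c:pop}, $\E A_i=\E\{(\nu\phi)(\nu\phi)^T\}$ and $\E a_i=\E(m_1\,\nu\phi)$. Integrability gives $\max_i(\|A_i\|+\|a_i\|)/B\to0$ in probability. By the law of large numbers the $\hat\beta_{(i)}$ therefore converge, uniformly in $i$, to the minimizing $\beta$. Since $h_{\beta^T\phi}(O_i)$ is quadratic in $\beta$ with integrable coefficients, the limit follows from (\ref{eq:hf}).
\end{proof}

When $\phi$ contains $1$, $x$ and $u$, the limit is never larger than that of Fogarty's regression on $x$. It equals the limit of that regression with the unobserved control mean $m_0$ added as a covariate.

\subsection{The irreducible bias with three or more units}

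\begin{condition}[Identifiable mixtures]\label{c:id}
For almost every $x$, the conditional law of $\nu$ given $x$ is concentrated on a Borel family $\mathcal N_x$ with the following property: distinct probability distributions on $\mathcal N_x$ produce distinct mixtures.
\end{condition}

The leading example is $r_{0ij}=w_i+\epsilon_{ij}$, where $w_i$ is an arbitrary block level and the errors have a common unknown law, which may depend on $x$. The condition holds if the characteristic function of that law is nonzero on a dense set, since one can then solve for the characteristic function of $w$. This covers normal errors, and all errors whose moment generating function is finite near zero. The Poisson family and every finite linearly independent family also qualify.

\begin{theorem}\label{thm:three}
Assume Condition \ref{c:pop}. Then $\rho_k\geq\rctl$ for every $k\geq1$, and $\rho_k\leq\rlin$ for every $k\geq2$. If Condition \ref{c:id} also holds, then
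\[
\rho_k=\rlin=\rctl=\E\,\var(\delta\mid x,\nu)\qquad\text{for every }k\geq2 .
\]
\end{theorem}

Two controls say little about the control distribution of their own block. For the limiting bias, however, they are worth as much as knowing that distribution, and further controls add nothing. The estimator $S^2_*$ attains this bias without knowledge of $\mathcal N_x$, and it remains conservative if Condition \ref{c:id} fails.

\begin{corollary}
Assume Conditions \ref{c:pop} and \ref{c:id}, $k\geq2$ and $V>0$. If the block effect $\delta$ is any measurable function of $(x,\nu)$, then $BS_*^2\to V$ in $L^1$, and the coverage of $\hat\Delta\pm zS_*$ for $\bar\Delta^{(C)}$ tends to exactly $1-\alpha$.
\end{corollary}

This follows from Theorems \ref{thm:bench} and \ref{thm:three} and the central limit theorem. In the location example the effect may be any function of $w_i$, with no smoothness or monotonicity. The bias $\robs$ in Proposition \ref{prop:old} can meanwhile be an arbitrarily large multiple of $V$.

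When Condition \ref{c:id} fails, as it typically does for binary outcomes, $\rlin$ can exceed $\rctl$. Two controls also permit unbiased estimation of quadratic functionals of $\nu$, so one might hope to improve substantially on the kernels $h_f$. The next result rules this out when likelihood ratios are bounded. Let $\bar\mu_x=\E(\mu\mid x)$ and $\bar\nu_x=\E(\nu\mid x)$.

\begin{theorem}\label{thm:converse}
Assume Condition \ref{c:pop}, and suppose that for some $\Lambda<\infty$, almost surely,
\[
\Lambda^{-1}\bar\mu_x\leq\mu\leq\Lambda\bar\mu_x,\qquad \Lambda^{-1}\bar\nu_x\leq\nu\leq\Lambda\bar\nu_x .
\]
Then there is a constant $C_\Lambda$, depending only on $\Lambda$, such that
\[
\rlin/C_\Lambda\leq\rho_2\leq\rlin .
\]
\end{theorem}

The proof extracts a regression function $f$ from each kernel $h_\ell$. It rests on the fact that the bias of a kernel for triplets is a nonnegative cubic polynomial in $(\mu,\nu)$.

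For binary outcomes with risks bounded away from zero and one, the theorem says that $\rho_2=0$ if and only if, given $x$, the treated risk is an affine function of the control risk. A constant relative risk therefore causes no irreducible bias in triplets, however much the risk differences vary.

\subsection{The irreducible bias in pairs}

\begin{theorem}\label{thm:pairs}
Assume Condition \ref{c:pop}. Suppose that, almost surely, $\mu$ has the same null sets as $\bar\mu_x$ and $\nu$ has the same null sets as $\bar\nu_x$. Let $\tilde m_1=\E(m_1\mid x,\nu)$. Then $\rho_1=\rctl$ if and only if, for almost every $x$, either $\tilde m_1-m_0$ or $\tilde m_1+m_0$ is constant given $x$. Otherwise $\rho_1>\rctl$.
\end{theorem}

In the first exceptional case the control distribution explains no heterogeneity, so there is nothing to remove. In the second the treated mean falls one for one as the control mean rises. With normal errors in both arms, every other dependence of the effect on the baseline level leaves a bias in pairs that triplets avoid.

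Pairs can nevertheless improve on Proposition \ref{prop:old}, and in some cases the optimum is explicit.

\begin{proposition}\label{prop:pairs}
Let $k=1$ and assume Condition \ref{c:pop}.
\begin{enumerate}
\item[(a)] If $\psi(x,u)=\E_P(T\mid x,U_1=u)$ has a version with $|\psi(x,u)-\psi(x,u')|\geq|u-u'|$ for all $x,u,u'$, then $V^*(P)=\E\,\var_P(T\mid x,U_1)$.
\item[(b)] Suppose there are no covariates and $(T,U_1)$ is normal under $P$, with variances $a,b>0$ and covariance $c$. Then $V^*(P)=a+b-2|c|$ if $|c|\leq\min(a,b)$, and $V^*(P)=\max(a,b)-c^2/\min(a,b)$ otherwise.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) A variance is half the mean squared difference of two independent copies. Hence $\var_\theta\,\psi(x,U_1)\geq\var_\theta\, U_1$ for every $\theta$, and $\{T-\psi(x,U_1)\}^2$ is a conservative kernel. The upper bound follows from (\ref{eq:weak}). It is attained by drawing $(x,U_1)$ from $P$, and letting $\nu$ be the point mass at $U_1$ and $\mu$ the law of $T$ given $(x,U_1)$.

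(b) If $|c|>\min(a,b)$, apply (a), exchanging the arms if necessary. Otherwise choose $e=\pm1$ with $ec=|c|$. The kernel $\{T-eU_1-\E_P(T-eU_1)\}^2$ is conservative and has mean $a+b-2|c|$. This value is attained by normal blocks whose centered means are $\sqrt{|c|}\,w$ and $e\sqrt{|c|}\,w$, with $w$ standard normal, and whose variances are $a-|c|$ and $b-|c|$.
\end{proof}

\section{Inexact blocks and inference from randomization alone}\label{sec:design}
\subsection{Units that differ within a block}

Suppose now that the units are independent with finite variances, but not identically distributed within blocks. A fixed finite population is the special case in which all their distributions are degenerate. For $f$ of at most linear growth, let
\[
d_{ij}=\E(r_{1ij}-r_{0ij}),\qquad e_{ij}=\E\{r_{1ij}-f(x_i,r_{0ij})\}.
\]
Let $\bar e_i$ be the mean of the $e_{ij}$ in block $i$. Let $\sigma^2_{di}$ and $\sigma^2_{ei}$ be the within-block variances of the $d_{ij}$ and the $e_{ij}$, with divisor $k$.

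\begin{proposition}\label{prop:inexact}
For $k\geq2$,
\[
\E h_f(O_i)-\var(\hat\tau_i)=\frac{\sigma_{di}^2}{k+1}+\frac{1}{k(k+1)}\sum_{j\neq j'}e_{ij}e_{ij'}=\bar e_i^{\,2}+\frac{\sigma^2_{di}-\sigma^2_{ei}}{k+1}.
\]
\end{proposition}
\begin{proof}
Drop the index $i$. Let $\sigma_1^2$, $\sigma_0^2$ and $\sigma_\tau^2$ be the within-block variances of the two potential outcomes and of their difference, and let $\bar\tau$ be the mean difference. Averaging over the choice of treated unit gives
\[
\E(h_f\mid\cF)=\sigma_1^2+\frac{\sigma_0^2}k+\frac1{k(k+1)}\sum_{j\neq j'}\{r_{1j}-f(x,r_{0j})\}\{r_{1j'}-f(x,r_{0j'})\}.
\]
Neyman's formula gives $\var(\hat\tau)=\E\{\sigma_1^2+\sigma_0^2/k-\sigma^2_\tau/(k+1)\}+\var(\bar\tau)$. Independence gives $\E\sigma_\tau^2=(k+1)\var(\bar\tau)+\sigma_d^2$. Subtracting yields the first equality, and the second is algebra.
\end{proof}

A downward bias is thus limited by the within-block variation of the expected residuals, which vanishes as blocks become homogeneous. For a fixed $f$ and a fixed finite population, there is no downward bias whenever $\sum_i\sum_{j\neq j'}e_{ij}e_{ij'}\geq0$. It suffices that the residuals have nonnegative intraclass correlation.

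\subsection{A separation without distributional assumptions}

Call $S^2$ \emph{randomization conservative} if $\E(S^2\mid\cF)\geq\var(\hat\Delta\mid\cF)$ for every finite population. In the next theorem, Conditions \ref{c:iid} and \ref{c:pop} are used only to evaluate performance.

\begin{theorem}\label{thm:design}
\leavevmode
\begin{enumerate}
\item[(a)] For $k\geq2$ there is a randomization conservative estimator with the following property. If Conditions \ref{c:iid} and \ref{c:pop} hold and $\delta=\psi(x,m_0)$ for an $L$-Lipschitz function $\psi$, then
\[
\limsup_{B\to\infty}B\,\E S^2\leq(1+2L)^2\,V .
\]
The estimator does not depend on $\psi$, $L$ or $G$.
\item[(b)] For $k=1$, under Conditions \ref{c:iid} and \ref{c:pop}, every randomization conservative estimator satisfies $B\,\E S^2\geq(V+\robs)/2$.
\end{enumerate}
\end{theorem}

Hold the block means fixed and let the blocking improve, so that $V\to0$. The scaled standard error for triplets then tends to zero at the rate $\sqrt V$. For pairs it stays bounded away from zero whenever $\robs>0$.

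\section{An illustration: pairs or triplets?}

Consider the generative model in \S7.1 of the first arXiv version of \citet{fog18}. It has $r_{0ij}=w_i+\epsilon_{ij}$ and $r_{1ij}=2w_i+2\epsilon_{ij}$, with standard normal errors and
\[
w=10\sin(\pi x_1x_2)+20(x_3-1/2)^2+10e^{x_4}+5(x_5-1/2)^3,
\]
where $x_1,\dots,x_{10}$ are independent and uniform on $[0,1]$. Direct integration gives $\var(w)=37.67$, of which $6.29$ remains after linear projection on the ten covariates. Table \ref{tab} reports the resulting large sample limits. They are calculated, not simulated.

\begin{table}[h]
\caption{\label{tab}Limits of $BS^2$. The two columns involve different numbers of units, so comparisons should be made within a column.}
\centering
\fbox{\begin{tabular}{l c c c}
Estimator & Covariates used & Pairs & Triplets\\
\hline
Target $V$ & -- & 5.00 & 4.50\\
\citet{ima08} & none & 42.67 & 42.17\\
\citet{fog18} & all ten, linearly & 11.29 & 10.79\\
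Regression on the controls & none & 7.90 & 4.50\\
\end{tabular}}
\end{table}

For triplets, the last row is $S^2(\phi)$ with $\phi=(1,u)^T$, which is asymptotically exact. Fogarty's estimator is also exact in the limit when given the correct transformations of the covariates, but $S^2(\phi)$ needs no covariates at all.

For pairs, the last row uses the kernel $(T-a-bU_1)^2$ at the population least squares coefficients. It is conservative because $b=1.95\geq1$, and its mean is $4+4(37.67/38.67)=7.90$. By Theorem \ref{thm:pairs}, no conservative estimator without covariates can reach $5.00$.

\section{Discussion}

Effect heterogeneity divides into three parts for the purposes of inference. The part explained by observed covariates can be removed in any finely stratified design. The further part explained by the control distribution can, under Condition \ref{c:id}, be removed in triplets, but in general only partly in pairs. The remainder $\rctl$ cannot be removed while each block has one treated unit. It is this last part that calls for two units in each arm.

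The scope of these conclusions should be kept in mind. The exact optimality statements concern the conditional average treatment effect under Condition \ref{c:iid}. The intervals then cover the sample average treatment effect as well, but we do not claim that they are shortest for it. Like other methods that exploit effect modification, they are not valid for the average effect in a population of blocks. Finally, $S_*^2$ serves to establish what is attainable, and we give no rate for its convergence. In applications, $S^2(\phi)$ with a few features is the natural choice. How quickly the irreducible bias can be approached with a growing set of features remains open.

\appendix
\section{Lemmas}

\begin{lemma}\label{lem:dual}
For $g\in C_0$, $|c(g)|\leq\|g\|_\infty$. If $P=P_G$ has finite second moments, then the supremum defining $V^*(P)$ is attained, and $V^*(P)=\inf_\ell\int h_\ell\,dP$.
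\end{lemma}
\begin{proof}
Let
\[
J(\theta)=\E_\theta q-v(\theta)=\int y^2d\mu+m_1^2+(2-1/k)\int y^2d\nu+m_0^2/k .
\]
Since $\inf J=0$ and $c(g)=\sup_\theta\{\E_\theta g-J(\theta)\}$, we have $|c(g)|\leq\|g\|_\infty$, and $c$ is $1$-Lipschitz.

Extend $J$ by $+\infty$ to all triples $(x,\mu,\nu)$, and give the measures the weak topology. Bounded second moments imply tightness and convergence of means along weakly convergent sequences, and second moments are lower semicontinuous. Thus $J$ has compact sublevel sets. By Markov's inequality and Prokhorov's theorem, so does the map $G'\mapsto\int J\,dG'$. Also, $G'\mapsto P_{G'}$ is affine and weakly continuous.

For a finite signed measure $Q$, define $\Psi(Q)=\inf\{\int J\,dG':P_{G'}=Q\}$, with $\inf\emptyset=\infty$. By the preceding paragraph, the infimum is attained when finite. Moreover $\Psi$ is a proper convex function whose sublevel sets are compact, hence closed, in the topology induced by $C_0$. Its conjugate at $g\in C_0$ is
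\[
\sup_{G'}\int\{\E_\theta g-J(\theta)\}\,dG'(\theta)=c(g).
\]
The Fenchel--Moreau theorem states that a proper lower semicontinuous convex function on a Hausdorff locally convex space equals its biconjugate. Hence $\Psi(P)=\sup_{g\in C_0}\{\int g\,dP-c(g)\}$. By continuity the supremum may be restricted to the $g_\ell$. Finally, $V^*(P)=\int q\,dP-\Psi(P)$.
\end{proof}

\begin{lemma}\label{lem:pen}
Let $O_1,\dots,O_B$ be independent with finite second moments, and let $R_B=B^{-1}\sum_i\{q(O_i)-\E q(O_i)\}$. There is a random variable $W_B$ with $\E W_B\leq0$ and $\E(W_B)_+\leq B^{-1/2}$ such that
\[
BS_*^2\geq\inf_\ell B^{-1}\sum_i\E h_\ell(O_i)+R_B-W_B .
\]
\end{lemma}
\begin{proof}
The inequality holds with
\[
W_B=\sup_\ell\Big[B^{-1}\sum_i\{g_\ell(O_i)-\E g_\ell(O_i)\}-\gamma_\ell/\sqrt B\Big].
\]
By Hoeffding's lemma, $\E\exp(\sqrt BW_B)\leq\sum_\ell\exp(\|g_\ell\|_\infty^2/2-\gamma_\ell)=1$. Apply Jensen's inequality and the bound $t_+\leq e^t$.
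\end{proof}

\begin{lemma}\label{lem:cubic}
Let $\varepsilon>0$ and $\mathcal T=[-\varepsilon,1+\varepsilon]$. There is a constant $C$, depending only on $\varepsilon$, such that every polynomial $p$ of degree at most three that is nonnegative on $\mathcal T$ satisfies
\[
\max_{\mathcal T}p\leq C\{p(0)+p(1)\},\qquad p'(0)^2\leq C\,p(0)\max_{\mathcal T}p .
\]
\end{lemma}
\begin{proof}
We may assume $\max_{\mathcal T}p=1$. Such polynomials form a compact set. On this set $p(0)+p(1)$ never vanishes, since otherwise $p$ would have two double roots. This proves the first bound. Compactness also gives $|p''|\leq2C'$ on $\mathcal T$ for some $C'$. Hence $0\leq p(0)-t|p'(0)|+C't^2$ for $0<t\leq\varepsilon$. Take $t=\varepsilon\sqrt{p(0)}$, or let $t\to0$ if $p(0)=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:bench}}

Condition on the types. Each $h_\ell$ is a conservative kernel, so Lemma \ref{lem:pen} gives
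\begin{equation}\label{eq:lower}
BS^2_*\geq B^{-1}\sum_iv(\theta_i)+R_B-W_B .
\end{equation}
Taking expectations proves (\ref{eq:cons}).

Under Condition \ref{c:pop} the observations are independent with law $P$. The same is true under any $G'$ with $P_{G'}=P$. Averaging (\ref{eq:cons}) over types drawn from $G'$ gives $B\,\E S^2\geq V(G')$, and hence $B\,\E S^2\geq V^*(P)$.

Now apply Lemma \ref{lem:pen} without conditioning. Together with Lemma \ref{lem:dual} and the law of large numbers, it gives $\E\{V^*(P)-BS_*^2\}_+\to0$. For each $\ell$, $BS_*^2$ is at most $[B^{-1}\sum_ih_\ell(O_i)+\gamma_\ell/\sqrt B]_+$, which converges in $L^1$ to $\int h_\ell\,dP$. By Lemma \ref{lem:dual} again, $\E\{BS_*^2-V^*(P)\}_+\to0$. \qed

\section{Proof of Theorem \ref{thm:ci}}

\emph{Coverage.} Take any sequence of arrays of types satisfying (\ref{eq:class}). The variables $\hat\tau_i-\delta(\theta_i)$ are independent and centered, with variances $v(\theta_i)$ and bounded average fourth moments. The same holds for $\hat\tau_i-\E(\hat\tau_i\mid\cF)$, with variances at most $v(\theta_i)$. The averages of these two arrays are $\hat\Delta-\bar\Delta^{(C)}$ and $\hat\Delta-\bar\Delta$.

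Along any subsequence on which the average variances converge, Lyapunov's theorem gives normal limits after scaling by $\sqrt B$, possibly degenerate in the second case. By (\ref{eq:lower}) and Chebyshev's inequality, $BS_*^2\geq B^{-1}\sum_iv(\theta_i)-o_p(1)$. Both coverage claims follow.

\emph{Upper bound on length.} Write $P'=P_{G'}$. Since $\int h_\ell\,dP'\geq0$,
\[
B\,\E_{G'}S_*^2\leq\int h_\ell\,dP'+\frac{\gamma_\ell+(\int h_\ell^2\,dP')^{1/2}}{\sqrt B}.
\]
The right side tends to $\int h_\ell\,dP$ uniformly over $\mathcal G_B(H)$. Apply Jensen's inequality and Lemma \ref{lem:dual}.

\emph{Lower bound on length.} We use a local form of the relation between length and false coverage in \citet{pra61}. Assume $V^*(P)>0$, and let $G_*$ attain $V^*(P)$. Let $\chi(y)=\max\{-a,\min(y,a)\}$, and let $\chi_\mu$ and $\chi_\nu$ denote $\chi$ centered under $\mu$ and $\nu$. For $|t|\leq A$ and large $B$, define the type $\theta^t$ by
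\[
d\mu^t=\{1+t\chi_\mu/\sqrt B\}\,d\mu,\qquad d\nu^t=\{1-t\chi_\nu/(k\sqrt B)\}\,d\nu .
\]
For large $B$, the law $G_t$ of $\theta^t$ under $G_*$ lies in $\mathcal G_B(8aA)$. Put
\[
\iota(\theta)=\var_\mu(\chi)+\var_\nu(\chi)/k,\qquad\kappa(\theta)=\cov_\mu(y,\chi)+\cov_\nu(y,\chi)/k .
\]
Then $\delta(\theta^t)=\delta(\theta)+t\kappa(\theta)/\sqrt B$. Also $\kappa\geq\iota$, because $\chi$ is nondecreasing and $1$-Lipschitz. By dominated convergence, $I=\int\iota\,dG_*\to V^*(P)$ as $a\to\infty$. Fix $a$ with $I>0$.

Draw $\theta_1,\theta_2,\dots$ from $G_*$ and condition on them. Almost surely the averages of $\iota$, $\kappa$, $v$ and the fourth moments converge. The perturbed densities eventually lie in $[1/2,2]$. Hence the arrays $(\theta_i^t)$ satisfy (\ref{eq:class}) for some $D$, for all $|t|\leq A$ and all large $B$.

Write $\E_t$ and $\pr_t$ for expectation and probability under $(\theta_i^t)$, and $p_t$ for the likelihood ratio against $t=0$. Let
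\[
\Xi_B=B^{-1/2}\sum_i\Big\{\chi_{\mu_i}(T_i)-k^{-1}\sum_j\chi_{\nu_i}(U_{ij})\Big\}.
\]
The summands are bounded. Under each $\pr_t$, a Taylor expansion therefore gives $\log p_s=s\,\Xi_B-s^2I/2+o_p(1)$ uniformly in $|s|\leq A$, and $\Xi_B$ converges in law to $N(tI,I)$.

Let $\mathcal A$ be the set of $t\in[-A,A]$ for which $B^{-1}\sum_i\delta(\theta_i^t)\in\mathcal I_B$. For $\lambda>0$, Fubini's theorem gives
\begin{align*}
\int_{-A}^A\{\pr_t(t\in\mathcal A)-\lambda\E_t|\mathcal A|\}\,dt
&=\int_{-A}^A\E_t\Big[1\{t\in\mathcal A\}\Big(1-\lambda\int_{-A}^A\frac{p_s}{p_t}\,ds\Big)\Big]dt\\
&\leq\int_{-A}^A\E_t\Big(1-\lambda\int_{-A}^A\frac{p_s}{p_t}\,ds\Big)_+dt .
\end{align*}
Let $\xi$ be standard normal, with density $\varphi$. As $B\to\infty$, the inner integral converges in law to
\[
\int_{-A-t}^{A-t}\exp(u\sqrt I\,\xi-u^2I/2)\,du .
\]
The same integral over the whole line equals $1/\{\sqrt I\varphi(\xi)\}$. Take $\lambda=\sqrt I\varphi(z)$, divide the inequality by $2A$, and let $B\to\infty$ and then $A\to\infty$. Its right side tends to
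\[
\int\{\varphi(y)-\varphi(z)\}_+\,dy=1-\alpha-2z\varphi(z).
\]
Honesty therefore implies
\[
\liminf_{B\to\infty}\frac1{2A}\int_{-A}^A\E_t|\mathcal A|\,dt\geq\frac{2z}{\sqrt I}-\varepsilon_A,
\]
where $\varepsilon_A\to0$ as $A\to\infty$ and $\varepsilon_A$ does not depend on the sequence of types.

Since $\sqrt B|\mathcal I_B|\geq|\mathcal A|\,B^{-1}\sum_i\kappa(\theta_i)$, Fatou's lemma applied over the types gives
\[
\liminf_{B\to\infty}\frac1{2A}\int_{-A}^A\sqrt B\,\E_{G_t}|\mathcal I_B|\,dt\geq2z\sqrt I-I\varepsilon_A .
\]
Let $A\to\infty$ and then $a\to\infty$. \qed

\section{Proof of Theorem \ref{thm:three}}

Let $\tilde\mu=\E(\mu\mid x,\nu)$, and let $\tilde G$ be the law of $(x,\tilde\mu,\nu)$. Each block has one treated unit, so $P_\theta$ is linear in $\mu$, and hence $P_{\tilde G}=P_G$. The law of total variance gives
\[
V(\tilde G)=V+\E\,\var(m_1\mid x,\nu)=V+\rctl .
\]
Thus $\rho_k\geq\rctl$. For $k\geq2$, (\ref{eq:weak}) and (\ref{eq:hf}) give $\rho_k\leq\rlin$.

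It remains to show that, under Condition \ref{c:id}, the functions $\nu f$ are dense among the square integrable functions of $(x,\nu)$. Suppose $r(x,\nu)$ is orthogonal to all of them. Take $f(x,u)=1\{x\in A\}1\{u\leq t\}$ with $A$ Borel and $t$ rational. It follows that, for almost every $x$, the finite measures $\E(r_+\nu\mid x)$ and $\E(r_-\nu\mid x)$ are equal. In particular their total masses $\E(r_+\mid x)$ and $\E(r_-\mid x)$ agree.

If this common mass were positive, reweighting the conditional law of $\nu$ by $r_+$ and by $r_-$ would give two mutually singular distributions on $\mathcal N_x$ with the same mixture. Condition \ref{c:id} excludes this, so $r=0$. Therefore $\rlin=\E\,\var(m_1\mid x,\nu)=\rctl$. \qed

\section{Proof of Theorem \ref{thm:converse}}

The upper bound is part of Theorem \ref{thm:three}. For the lower bound, $C$ denotes constants that depend only on $\Lambda$. Fix $\ell$, and condition on $x$, which we suppress. Write $g[\cdot,\cdot,\cdot]$ for the integral of $g_\ell$ against a product of three signed measures. With $J$ as in Lemma \ref{lem:dual}, the bias of $h_\ell$ is
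\[
b(\theta)=\E_\theta h_\ell-v(\theta)=J(\theta)-g[\mu,\nu,\nu]+c(g_\ell)\geq0 .
\]
This is a polynomial of degree at most three in $\theta=(\mu,\nu)$. We will find a bounded $f$ such that
\begin{equation}\label{eq:goal}
\E(m_1-\nu f)^2\leq C\,\E b(\theta).
\end{equation}

Let $\mathcal K$ be the convex set of types satisfying the two displayed bounds in the hypothesis of the theorem. It contains $\bar\theta=(\bar\mu,\bar\nu)$. Put $\varepsilon=1/(2\Lambda^2)$ and $\mathcal T=[-\varepsilon,1+\varepsilon]$. For $\theta,\theta'\in\mathcal K$ and $t\in\mathcal T$, the components of $\theta+t(\theta'-\theta)$ have total mass one and dominate $\bar\mu/(2\Lambda)$ and $\bar\nu/(2\Lambda)$. They are thus probability measures, and Lemma \ref{lem:cubic} applies to $b$ along this line.

\emph{Step 1: the bias at the mean type.} Let $b_n$ be the expectation of $b$ at the average of $n$ independent copies of $\theta$. An average of $2n$ copies is the midpoint of two averages of $n$ copies, so Lemma \ref{lem:cubic} gives $b_{2n}\leq Cb_n$. Expanding the multilinear terms of $b$ according to which indices coincide gives $b_n=b(\bar\theta)+c_1/n+c_2/n^2$, where $c_1$ and $c_2$ do not depend on $n$. Consequently
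\begin{equation}\label{eq:center}
b(\bar\theta)=\tfrac13b_1-2b_2+\tfrac83b_4\leq C\,\E b(\theta).
\end{equation}

\emph{Step 2: a direction that moves the treated mean.} Let $\bar m$ be the mean of $\bar\mu$, and define a signed measure $\eta$ and a number $\omega$ by
\[
d\eta=\frac1{4\Lambda}\Big\{\mathrm{sign}(y-\bar m)-\int\mathrm{sign}(y'-\bar m)\,d\bar\mu(y')\Big\}d\bar\mu,\qquad
\omega=\int y\,d\eta=\frac1{4\Lambda}\int|y-\bar m|\,d\bar\mu .
\]
Then $\eta$ has total mass zero and $|\eta|\leq\bar\mu/(2\Lambda)$. On $\mathcal K$ we have $|m_1-\bar m|\leq4\Lambda^2\omega$. If $\omega^2\leq b(\bar\theta)$, then (\ref{eq:center}) shows that (\ref{eq:goal}) holds with $f\equiv\bar m$. Assume from now on that $\omega^2>b(\bar\theta)$.

\emph{Step 3: the regression function.} For $\theta\in\mathcal K$, let $\theta_t=(\mu_t,\nu_t)=\bar\theta+t(\theta-\bar\theta)$. For $|s|\leq1$, the function $F_s(t)=b(\mu_t+s\eta,\nu_t)$ has degree at most three and is nonnegative on $\mathcal T$. Expanding in $s$,
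\[
F_s(t)=F_0(t)+2s\omega\,e(t)+s^2\omega^2,\qquad
e(t)=m_1(\theta_t)+\frac{\int y^2d\eta-g[\eta,\nu_t,\nu_t]}{2\omega}.
\]
The polynomial $e$ has degree at most two, and
\[
e'(0)=m_1-\bar m-\frac{g[\eta,\nu-\bar\nu,\bar\nu]+g[\eta,\bar\nu,\nu-\bar\nu]}{2\omega}=m_1-\nu f
\]
for a bounded function $f$ that does not depend on $\theta$.

Let $M=\max_{\mathcal T}F_0$. Lemma \ref{lem:cubic} gives $M\leq C\{b(\bar\theta)+b(\theta)\}$. We claim that $|e'(0)|\leq C\sqrt M$.

Suppose first that $M\leq\omega^2$. Nonnegativity of $F_{\pm s}$ gives $2s\omega|e(t)|\leq M+s^2\omega^2$ for $0<s\leq1$. Taking $s=\sqrt M/\omega$, or $s\to0$ if $M=0$, gives $|e|\leq\sqrt M$ on $\mathcal T$. The claim follows because $e$ has degree at most two.

Suppose instead that $M>\omega^2$. From $F_1+F_{-1}=2F_0+2\omega^2$ we obtain $\max_{\mathcal T}F_{\pm1}\leq4M$ and $F_{\pm1}(0)\leq4\omega^2$. Lemma \ref{lem:cubic} gives $|F_{\pm1}'(0)|\leq C\omega\sqrt M$. Since $F_1-F_{-1}=4\omega e$, the claim follows again.

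Thus $(m_1-\nu f)^2\leq C\{b(\bar\theta)+b(\theta)\}$. Taking expectations and using (\ref{eq:center}) proves (\ref{eq:goal}).

\emph{Step 4: integration over $x$.} Let $f^{(1)}=0,f^{(2)},\dots$ be dense among the continuous functions on $\R$ that vanish at infinity. They are dense in $L^2(\bar\nu_x)$ for every $x$, and $\E\{(\nu f-\nu f')^2\mid x\}\leq\int(f-f')^2d\bar\nu_x$. Hence (\ref{eq:goal}) implies
\[
\inf_j\E\{(m_1-\nu f^{(j)})^2\mid x\}\leq C\,\E\{b(\theta)\mid x\}.
\]
Choosing at each $x$ the best of the first $N$ functions defines a bounded measurable $f(x,u)$. Letting $N\to\infty$, dominated convergence gives $\rlin\leq C(\int h_\ell\,dP-V)$. Take the infimum over $\ell$ and apply Lemma \ref{lem:dual}. \qed

\section{Proof of Theorem \ref{thm:pairs}}

Replace $G$ by the law $\tilde G$ from the proof of Theorem \ref{thm:three}. This preserves $P$ and the hypothesis on null sets, replaces $m_1$ by $\tilde m_1$, and adds $\rctl$ to $V$. It therefore suffices to show that $V^*(P)=V$ if and only if, for almost every $x$, either $m_1-m_0$ or $m_1+m_0$ is constant given $x$.

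Suppose $m_1=e(x)m_0+a(x)$ with $e(x)=\pm1$. Then $\{T-e(x)U_1-a(x)\}^2$ is a conservative kernel with mean $V$, so $V^*(P)=V$ by (\ref{eq:weak}).

For the converse, take types $\theta=(x,\mu,\nu)$ and $\theta'=(x,\mu',\nu')$ whose corresponding components have the same null sets. Let $D_1=m_1-m_1'$ and $D_0=m_0-m_0'$. We claim that
\begin{equation}\label{eq:strict}
V^*\Big(\frac{P_\theta+P_{\theta'}}2\Big)>\frac{v(\theta)+v(\theta')}2\qquad\text{whenever }|D_1|\neq|D_0| .
\end{equation}
The arms play symmetric roles when $k=1$, so assume $|D_1|>|D_0|$.

First suppose that $d\nu'/d\nu$ is bounded above and away from zero. Write $\mu,\mu'=\mu^\circ\pm\xi$ and $\nu,\nu'=\nu^\circ\pm\zeta$. For $t$ slightly larger than one, $(\mu^\circ\pm\xi/t,\ \nu^\circ\pm t\zeta)$ are two pairs of probability measures. The equal mixture of their product laws is $\mu^\circ\otimes\nu^\circ+\xi\otimes\zeta$, which does not depend on $t$. Their average value of $v$ is
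\[
\var(\mu^\circ)+\var(\nu^\circ)-(D_1^2/t^2+t^2D_0^2)/4 .
\]
Its derivative at $t=1$ is $(D_1^2-D_0^2)/2>0$, which proves (\ref{eq:strict}) in this case.

In general we may assume that $\nu$ and $\nu'$ are nondegenerate, since otherwise they are equal. For large $n$, the set $E_n=\{1/n\leq d\nu'/d\nu\leq n\}$ has positive $\nu$-mass strictly on each side of $m_0$, and positive $\nu'$-mass strictly on each side of $m_0'$. Restrict $\nu$ to $E_n$, and multiply it by one positive constant on $\{y\leq m_0\}$ and another on $\{y>m_0\}$, so as to obtain a probability measure $\lambda$ with mean $m_0$. Construct $\lambda'$ from $\nu'$ in the same way. Then $d\lambda'/d\lambda$ is bounded above and away from zero.

For small $\varepsilon>0$ we can write $\nu=\varepsilon\lambda+(1-\varepsilon)\pi$ and $\nu'=\varepsilon\lambda'+(1-\varepsilon)\pi'$, where $\pi$ and $\pi'$ are probability measures with means $m_0$ and $m_0'$. Splitting the two types in this way changes neither the observed law nor the average of $v$. Applying the previous case to $(\mu,\lambda)$ and $(\mu',\lambda')$ strictly increases that average. This proves (\ref{eq:strict}).

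Now draw $\theta$ and $\theta'$ independently given $x$. By Lemma \ref{lem:dual},
\[
V^*(P)=\inf_\ell\,\E\int h_\ell\,d\Big(\frac{P_\theta+P_{\theta'}}2\Big)\geq\E\,V^*\Big(\frac{P_\theta+P_{\theta'}}2\Big)\geq V .
\]
If $V^*(P)=V$, then (\ref{eq:strict}) forces $(D_1-D_0)(D_1+D_0)=0$ almost surely. For almost every $x$, any two points in the conditional support of $(m_1-m_0,\ m_1+m_0)$ therefore share a coordinate. A planar set with this property lies in a horizontal or a vertical line. \qed

\section{Proof of Theorem \ref{thm:design}}

(a) For $t>0$ and an $L$-Lipschitz function $\psi$, let
\[
h^R(O)=(1+t)\{\hat\tau-\psi(x,\bar U)\}^2+(1+t^{-1})\frac{L^2s^2}{k(k+1)} .
\]
The controls are a simple random sample of $k$ units from $k+1$. Hence $\var(\bar U\mid\cF)=\E(s^2\mid\cF)/\{k(k+1)\}$. Also $\var\{\psi(x,\bar U)\mid\cF\}\leq L^2\var(\bar U\mid\cF)$. For every finite population, therefore,
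\[
\var(\hat\tau\mid\cF)\leq(1+t)\var\{\hat\tau-\psi(x,\bar U)\mid\cF\}+(1+t^{-1})\var\{\psi(x,\bar U)\mid\cF\}\leq\E(h^R\mid\cF).
\]

List these kernels as $h^R_1,h^R_2,\dots$, taking $t$ and $L$ rational and $\psi$ in a countable set that is dense among the $L$-Lipschitz functions for locally uniform convergence. There are known constants $C_\ell$ with $0\leq h^R_\ell\leq C_\ell(1+q)$. Choose $N_B\to\infty$ so slowly that $\sum_{\ell\leq N_B}C_\ell=o(\sqrt B)$.

Split the blocks into two halves by their labels. To each block apply the kernel, among the first $N_B$, with the smallest average on the other half. Let $S^2$ be $B^{-2}$ times the sum of the results. Assignments in the two halves are independent, so $S^2$ is randomization conservative.

Under Conditions \ref{c:iid} and \ref{c:pop}, the average of $h_\ell^R$ over a half has standard deviation $O(C_\ell/\sqrt B)$, uniformly in $\ell$. Hence
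\[
B\,\E S^2\leq\min_{\ell\leq N_B}\int h_\ell^R\,dP+o(1).
\]
If $\delta=\psi(x,m_0)$, then with $\|\cdot\|$ the $L^2$ norm,
\[
\|\hat\tau-\psi(x,\bar U)\|\leq\|\hat\tau-\delta\|+L\|\bar U-m_0\|\leq(1+L)\sqrt V,\qquad \E s^2/k\leq V .
\]
Optimizing over $t$, and approximating $(t,L,\psi)$ from the list by dominated convergence, gives
\[
\inf_\ell\int h^R_\ell\,dP\leq\big(1+L+L/\sqrt{k+1}\big)^2V\leq(1+2L)^2V .
\]

(b) Generate a finite population as follows. For each pair, draw $x_i$ from its marginal law. Then draw $(r_{1i1},r_{0i2})$ and $(r_{1i2},r_{0i1})$ independently from the law of $(T,U_1)$ given $x_i$ under $P$. Under either assignment the observation has law $P$, so $\E S^2$ is unchanged. The two possible values $\hat\tau'$ and $\hat\tau''$ of the paired difference are independent given $x_i$. The randomization variance of the pair is $(\hat\tau'-\hat\tau'')^2/4$, whose expectation is $\E\,\var_P(\hat\tau\mid x)/2=(V+\robs)/2$. Averaging the inequality $\E(S^2\mid\cF)\geq\var(\hat\Delta\mid\cF)$ over these populations completes the proof. \qed

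\end{document}
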